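# A Short Proof of Time-Uniform Accuracy for the Laplace-Gaussian Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplace-Gaussian filter (LGF) tracks the hidden state of a nonlinear or non-Gaussian model by fitting a Gaussian to each posterior with Laplace's method. Koyama, Castellanos Pérez-Bolde, Shalizi and Kass (2010) found that its error is $O(\gamma^{-1})$ at first order and $O(\gamma^{-2})$ at higher orders, uniformly in time, where $\gamma$ is the concentration parameter of the posterior. Their argument matches two asymptotic series and follows each error term through all later steps. We give a short, self-contained proof of the same bounds. It rests on one covariance identity, which shows that an update multiplies the inherited relative error by $O(\gamma^{-1/2})$. We state the regularity conditions quantitatively, including two points that the original argument takes for granted, and show by example that neither can be omitted.

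**Keywords:** Laplace approximation, nonlinear filtering, time-uniform error bounds

## 1 Introduction

A recursive filter uses each of its answers as the input to its next calculation. When the answers are approximate, one needs to know that a long run of small errors does not add up to a large one. Koyama, Castellanos Pérez-Bolde, Shalizi and Kass (2010), hereafter KCSK, addressed this question for the *Laplace-Gaussian filter* (LGF), whose first-order form was used for neural decoding by Brown et al. (1998). In this article we give an elementary proof of their main result.

Let $\{x_t\}$ be a real-valued Markov chain with initial density $p_1$ and transition density $f(z|x)$, observed through densities $p(y_t|x_t)$. Fix the observations, and write $p_t$ for the density of $x_t$ given $y_{1:t-1}$ and $\pi_t$ for its density given $y_{1:t}$. Then

$$
\pi_t(x)\propto p(y_t|x)\,p_t(x)=e^{-\gamma h_t(x)},\qquad p_{t+1}(z)=\int f(z|x)\,\pi_t(x)\,dx, \tag{1}
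$$

where $\gamma$ is a large parameter and the first equality defines $h_t$. The LGF runs this recursion with a Gaussian in place of each posterior. Theorems 1 and 2 of KCSK say that the resulting error in predictive densities and posterior expectations is $O(\gamma^{-\beta})$, uniformly in $t$. Here $\beta=1$ for the first-order filter and $\beta=2$ for all higher orders.

KCSK expand the true and approximate predictive densities in powers of $\gamma^{-1}$, with coefficients expressed through Bell polynomials. They also expand the perturbed mode and the derivatives at that mode, compare coefficients, and sum the errors propagated from all earlier times. We know of no other proof of their result. Ours follows a single number, the largest relative error $\varepsilon_t$ of the predictive density near the posterior mode, and shows that

$$
\varepsilon_{t+1}\le C_0\gamma^{-\beta}+C_0\gamma^{-1/2}\varepsilon_t . \tag{2}
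$$

The theorems follow as soon as $C_0\gamma^{-1/2}\le 1/2$. The first term in (2) is the error of one Gaussian fit, which we bound using Taylor's theorem and two integrations by parts. The second is a covariance.

Combining a one-step error with a forgetting property is a standard route to time-uniform bounds (Del Moral and Guionnet 2001; Le Gland and Oudjane 2004). Comparing filters through ratios of densities underlies the Hilbert-metric method of Atar and Zeitouni (1997), and Atar (1998) showed that precise observations can make forgetting fast. Del Moral and Gerber (2026) give a general perturbation theory for non-compact state spaces. Their bound has a logarithmic factor and a constant depending on the likelihoods, which here vary with $\gamma$, so it does not directly give the rates above. Our two lemmas on a single posterior are classical in content (Tierney and Kadane 1986; Tierney, Kass and Kadane 1989); see Katsevich (2023) for refined bounds of this kind. We prove both lemmas, and use none of the cited results in the proofs.

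Section 2 recalls the filter, and Section 3 states the conditions and theorems. Section 4 checks the conditions for a neural decoding model, and Section 5 compares the two arguments. The proofs are in Appendix A and the counterexamples in Appendix B.

## 2 The Laplace-Gaussian filter (LGF)

We write $x_{t|t}$ for the mode of $\pi_t$, and $\mu(g)=\int g(x)\mu(x)\,dx$ for an expectation under a density $\mu$.

The filter starts from $\hat p_1=p_1$. At time $t$, put

$$
l(x)=\log\{p(y_t|x)\hat p_t(x)\},\qquad \hat h_t=-l/\gamma .
$$

Let $\hat x$ maximize $l$, and let $a=\hat h_t''(\hat x)$ and $b=\hat h_t'''(\hat x)$. One cycle has two steps.

1. (Filtering) Compute $\tilde x$ and $\tilde v$ as described below, and let $\hat\pi_t$ be the $\mathcal N(\tilde x,\tilde v)$ density.
2. (Prediction) Set $\hat p_{t+1}(z)=\int f(z|x)\hat\pi_t(x)\,dx$.

The filter of order $\alpha=1$ takes $\tilde x=\hat x$ and $\tilde v=1/(a\gamma)$. The filter of order $\alpha=2$ keeps this variance and uses the fully exponential approximation of the mean,

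$$
\tilde x=\left\{\frac{k''(\bar x)}{l''(\hat x)}\right\}^{-1/2}e^{k(\bar x)-l(\hat x)}-c,\qquad k(x)=\log(x+c)+l(x). \tag{3}
$$

Here $\bar x$ maximizes $k$, and $c$ is a shift that makes $x+c$ positive where the posterior is concentrated.

For general $\alpha\ge2$ the filter is defined by truncated Laplace series,

$$
\tilde x=\hat x-\frac{b}{2a^2\gamma}+\sum_{j=2}^{\alpha-1}A_j\gamma^{-j},\qquad
\tilde v=\frac1{a\gamma}+\sum_{j=2}^{\alpha-1}B_j\gamma^{-j}. \tag{4}
$$

The $A_j$ and $B_j$ are fixed polynomials in $1/a$ and the derivatives of $\hat h_t$ at $\hat x$ of orders $3$ to $2\alpha-1$. Their form will not matter. We treat both (3) and (4), and put

$$
\beta=\min(\alpha,2),\qquad n=\max(5,\,2\alpha-1).
$$

Thus $n=5$ unless the algorithm itself calls for more derivatives.

## 3 Theoretical Results

Like KCSK, we state the results for a one-dimensional state.

### 3.1 Regularity conditions

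Conditions (C.1)–(C.4) of KCSK ask that $h_t$ be of constant order in $\gamma$, with five derivatives and a unique nondegenerate minimum, and that $f(z|\cdot)$ be smooth and integrable against the posterior. Their (C.5) asks for bounds that are uniform in time. We express these requirements through a constant $M\ge1$ that does not depend on $\gamma$.

Let $I_t$ be a closed interval centered at $x_{t|t}$, with half-length between $1/M$ and $1$, and let $V_t(x)=\exp\{M(x-x_{t|t})^2\}$. Let $\mathcal G_t$ be the class of measurable functions $g$ that are three times differentiable on $I_t$ and satisfy

$$
|g'|,|g''|,|g'''|\le M\ \text{ on } I_t,\qquad |g|\le MV_t\ \text{ on }\mathbb R,\qquad \int_{I_t^c}|g|\,\pi_t\le M\gamma^{-2}.
$$

The conditions are as follows.

**(R.1)** On $I_t$, the function $h_t$ is $n$ times differentiable, with $|h_t^{(j)}|\le M$ for $2\le j\le n$.

**(R.2)** We have $h_t''\ge1/M$ on $I_t$, and $\int_{I_t^c}\pi_t\le M\gamma^{-2}$.

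**(R.3)** We have $f(z|\cdot)\in\mathcal G_t$ for the points $z$ at which the predictive density is evaluated.

**(R.4)** For $z\in I_{t+1}$, the ratio $q_{t,z}(x)=f(z|x)/p_{t+1}(z)$ belongs to $\mathcal G_t$. It is $n$ times differentiable in $z$, with $|\partial_z^jq_{t,z}|\le MV_t$ for $1\le j\le n$.

When (3) is used, we require $x+c\ge1/M$ on $I_t$. The shift may depend on $t$ and $\gamma$, and may be arbitrarily large.

**Meaning of the conditions.** Conditions (R.1)–(R.3) are the quantitative form of (C.1)–(C.4). Their tail bounds are weaker than what the usual hypotheses of Laplace's method provide. Indeed, suppose that $h_t-\min h_t\ge\delta>0$ off $I_t$, and that $\int|g|e^{-\gamma_1(h_t-\min h_t)}$ is bounded for some fixed $\gamma_1$. By (R.1), $\int e^{-\gamma(h_t-\min h_t)}$ is at least a multiple of $\gamma^{-1/2}$, so $\int_{I_t^c}|g|\pi_t=O(\gamma^{1/2}e^{-\delta\gamma})$.

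All the conditions persist when $M$ is increased. If they hold at each time, one $M$ therefore serves on any finite horizon. We read (C.5) as saying that one $M$ serves for all time. This includes the lower bound on $h_t''$, which appears in the denominators of KCSK's error terms.

Condition (R.4) is not on KCSK's list, but their proof relies on bounds of this kind. Their Proposition 7 divides the error by the predictive density, differentiates the quotient repeatedly, and treats the results as being of constant order. Their summation over time then requires $\partial_z\partial_xq_{t,z}/h_{t+1}''$ to be bounded uniformly at successive modes. Without some such condition the time-uniform statement is false (Appendix B). We use the $z$-derivatives in (R.4) only to prove that $\hat h_t$ is regular, which their Lemma 6 presupposes.

Suppose that $f$ is a fixed, positive, continuous and bounded kernel with bounded $z$-derivatives, and that the modes stay bounded. Then (R.4) follows, with a larger $M$, from (R.2) and from (R.3) for all $z$. For large $\gamma$ we have $p_{t+1}(z)\ge\frac12\min_{x\in I_t}f(z|x)$, which is bounded below on $I_{t+1}$. The derivatives of $p_{t+1}$ are bounded, and the quotient rule applies.

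**Choice of maximizer.** KCSK's proof supposes that $\hat x$ is close to $x_{t|t}$. Accordingly, $\hat x$ and $\bar x$ denote the maximizers of $l$ and $k$ on $I_t$. We prove that they are unique and interior. They are therefore the global maximizers whenever $l$ is concave, as it is in KCSK's application. They are also global when the likelihood has a well-separated peak (Remark 1 in Appendix A). The convention is needed because in general $l$ may have no global maximum (Appendix B).

### 3.2 Main theoretical results

Let $T$ be a positive integer or $\infty$. In both theorems we assume, with a single $M$, that (R.1) and (R.2) hold for $t\le T$ and that (R.4) holds for $t<T$. The constants $C$ and $\gamma_0$ depend only on $M$ and $\alpha$.

**Theorem 1 (accuracy of predictive distributions).** *There are $C$ and $\gamma_0$ such that, for $\gamma\ge\gamma_0$, the LGF of order $\alpha$ is well defined up to time $T$ and*

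$$
|\hat p_{t+1}(z)-p_{t+1}(z)|\le C\gamma^{-\beta}
$$

*for every $t\le T$ and every $z$ at which (R.3) holds.*

The same bound holds for expectations under the filtered distribution.

**Theorem 2 (accuracy of posterior expectations).** *For $\gamma\ge\gamma_0$, every $t\le T$ and every $g\in\mathcal G_t$,*

$$
|\hat\pi_t(g)-\pi_t(g)|\le C\gamma^{-\beta}.
$$

Finite $T$ gives the fixed-time assertions of KCSK's Theorems 1 and 2, and $T=\infty$ gives the time-uniform ones. Three derivatives of $g$ and of $f(z|\cdot)$ suffice, where KCSK assume four. Adding a constant to $g$ does not change the error, so the posterior mean is handled by taking $g(x)=x-x_{t|t}$.

## 4 Application to neural decoding

Consider the scalar version of KCSK's decoding model. The state follows a fixed Gaussian autoregression with a fixed Gaussian initial density. Given $x_t=x$, the counts $y_{i,t}$ of $N$ neurons are independent Poisson variables with means $e^{\kappa_i+\theta_ix}$. With $\gamma=N$, the likelihood is proportional to $e^{-\gamma\ell_t}$, where

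$$
\ell_t(x)=\frac1N\sum_{i=1}^N\left(e^{\kappa_i+\theta_ix}-y_{i,t}\theta_ix\right).
$$

Suppose that the $\kappa_i$ and $\theta_i$ are bounded and that $N^{-1}\sum_i\theta_i^2$ is bounded away from zero. KCSK assume a bounded state. Since we condition on the data, we assume that the minimizers $\xi_t$ of $\ell_t$ lie in a fixed interval $[-D,D]$.

Put $J=[-D-2,D+2]$. Each $\ell_t$ is convex. On $J$ its derivatives up to order $n$ are bounded and its second derivative is bounded away from zero. Hence $\ell_t(x)-\ell_t(\xi_t)$ is at least a fixed multiple of $|x-\xi_t|$ when $|x-\xi_t|\ge1/2$. Each $p_t$ is a mixture of Gaussians of fixed variance, so it and its first $n$ derivatives are uniformly bounded.

Let $\rho$ be the smaller of $\min_Jp_1$ and $\frac12\min_{J\times J}f$, and suppose that $p_t\ge\rho$ on $J$. For large $N$, the mode of $\pi_t$ is then within $1/2$ of $\xi_t$, and $\int_{|x-\xi_t|>1/2}(1+|x|)\pi_t$ is exponentially small. In particular $\int_J\pi_t\ge1/2$, so $p_{t+1}\ge\rho$ on $J$. By induction these statements hold for all $t$.

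Up to a constant, $h_t=\ell_t-\gamma^{-1}\log p_t$. Conditions (R.1)–(R.4) therefore hold for all time with one $M$, using intervals $I_t$ of half-length $1$. Since $l$ is concave, the theorems apply to the filter computed by global maximization.

## 5 Discussion

The simplification comes from the order in which approximations are compared. KCSK compare the fitted Gaussian directly with the true posterior, so they must work out how the inherited error alters the mode and every coefficient of the fit. We place between the two the posterior obtained by exact updating of $\hat p_t$ on $I_t$. The Gaussian was fitted to this density, so that comparison involves no inherited error. The remaining comparison is between two exact posteriors, and involves no Laplace expansion.

We also ask less of the contraction. The factor $\gamma^{-1/2}$ in (2) is cruder than the factor $\gamma^{-1}$ in KCSK's calculation. Any fixed factor below one prevents accumulation, however, and the cruder bound needs no derivatives of the error. The quantity being estimated can therefore be fed back into the same inequality. The argument does not identify the leading error coefficient, and we have not treated KCSK's separate results on optimality of the order, stability and smoothing.

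## Appendix A. Proofs of theorems

We prove two lemmas about a single Gaussian fit, and then a proposition about one cycle of the filter. Implied constants depend only on $M$ and $\alpha$, and $\gamma$ exceeds a threshold depending only on $M$ and $\alpha$.

In the lemmas, $I$ is a closed interval with $[-1/M,1/M]\subset I\subset[-2,2]$, and $H$ is a function on $I$ satisfying

$$
H(0)=H'(0)=0,\qquad H''\ge1/M,\qquad |H^{(j)}|\le M\quad(2\le j\le n). \tag{5}
$$

Put $a=H''(0)$ and $b=H'''(0)$, and let $\mu_H=e^{-\gamma H}/Z$ be the corresponding probability density on $I$. Since $u^2/(2M)\le H(u)\le Mu^2/2$, the normalizer $Z$ lies between two positive multiples of $\gamma^{-1/2}$, and

$$
\mu_H(|u|^j)=O(\gamma^{-j/2}),\qquad 1\le j\le4. \tag{6}
$$

**Lemma 3.** *Suppose that $\hat h_t(\hat x+u)-\hat h_t(\hat x)=H(u)$ on $I$. If (3) is used, suppose also that $x+c\ge1/M$ on $\hat x+I$; then $k$ has a unique maximizer on this interval, and it is interior. For every version of the filter, $m=\tilde x-\hat x$ and $v=\tilde v$ satisfy*

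$$
m=-\frac{b}{2a^2\gamma}+O(\gamma^{-\beta}),\qquad v=\frac1{a\gamma}+O(\gamma^{-2}). \tag{7}
$$

**Proof.** For $\alpha=1$ and for (4), this is immediate from the definitions. It remains to treat the mean (3).

Put $w=\hat x+c$ and $\eta=1/(\gamma w)$, so that $\gamma\eta=1/w\le M$. Up to a constant, $k(\hat x+u)=\log(w+u)-\gamma H(u)$. This function is strictly concave. Its derivative is positive at $0$ and at most $1/w-\gamma u/M$ for $u\ge0$. Its maximizer $\bar u$ therefore lies in $(0,M\eta]$, which is interior to $I$. The equation $H'(\bar u)=\eta/(1+\bar u/w)$ now gives $\bar u=\eta/a+O(\eta^2)$.

Formula (3) reads

$$
\frac{w+m}{w}=\Big(1+\frac{\bar u}{w}\Big)\,e^{-\gamma H(\bar u)}\left\{\frac{H''(\bar u)}{a}+\frac1{a\gamma(w+\bar u)^2}\right\}^{-1/2}.
$$

Up to errors $O(\eta^2)$, the three factors on the right are

$$
1+\frac{\eta}{aw},\qquad 1-\frac{\eta}{2aw},\qquad 1-\frac{b\eta}{2a^2}-\frac{\eta}{2aw}.
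$$

Hence $m/w=-b\eta/(2a^2)+O(\eta^2)$. Multiply by $w$, and use $w\eta=1/\gamma$ and $\eta\le M/\gamma$. $\square$

**Lemma 4.** *Let $\nu$ be the $\mathcal N(m,v)$ density, with $m$ and $v$ as in (7). If $|g(u)|\le Me^{Mu^2}$ on $\mathbb R$ and $|g'|,|g''|,|g'''|\le M$ on $I$, then*

$$
\nu(g)-\mu_H(g)=O(\gamma^{-\beta}).
$$

**Proof.** Let $\nu_I$ be $\nu$ conditioned on $I$. Since $m$ and $v$ are $O(\gamma^{-1})$, conditioning changes the expectations of $g$, $u$, $u^2$ and $u^3$ by exponentially small amounts. On $I$, the function $g$ is its quadratic Taylor polynomial plus $O(|u|^3)$. It therefore suffices to control cubic remainders and to match two moments.

(i) *Cubic remainders.* We have $\nu_I=e^{-Q}/Z'$ on $I$, where by (7)

$$
Q(u)=\frac{u^2-2mu}{2v}=\frac{\gamma au^2}{2}+O(|u|).
$$

Also $\gamma H(u)=\gamma au^2/2+O(\gamma|u|^3)$. Both exponents are at least $\gamma u^2/(2M)-O(1)$, so the mean value theorem gives

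$$
|e^{-\gamma H}-e^{-Q}|=O(|u|+\gamma|u|^3)\,e^{-\gamma u^2/(2M)}.
$$

Integrating gives $Z'-Z=O(\gamma^{-1})$, and so $Z'/Z=1+O(\gamma^{-1/2})$. Integrating against $|u|^3$ gives $O(\gamma^{-5/2})$. Together with (6), these bounds yield

$$
\int_I|u|^3\,|\mu_H-\nu_I|\le\frac{O(\gamma^{-5/2})}{Z'}+\Big|1-\frac{Z}{Z'}\Big|\,\mu_H(|u|^3)=O(\gamma^{-2}). \tag{8}
$$

This controls the remainder of $g$. Since $\nu(u^3)=m^3+3mv=O(\gamma^{-2})$, it also shows that $\mu_H(u^3)=O(\gamma^{-2})$.

(ii) *Two moments.* We integrate by parts, as in Stein (1986). Up to exponentially small boundary terms,

$$
\mu_H(uH')=\gamma^{-1},\qquad \mu_H(H')=0 .
$$

Substitute $H'(u)=au+\frac12bu^2+\frac16H^{(4)}(0)u^3+O(u^4)$. The moments $\mu_H(u^3)$ and $\mu_H(u^4)$ are both $O(\gamma^{-2})$, so

$$
a\,\mu_H(u^2)=\gamma^{-1}+O(\gamma^{-2}),\qquad a\,\mu_H(u)+\tfrac12b\,\mu_H(u^2)=O(\gamma^{-2}).
$$

Comparison with (7) gives $\mu_H(u^2)=v+m^2+O(\gamma^{-2})$ and $\mu_H(u)=m+O(\gamma^{-\beta})$, as required. $\square$

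We now return to the filter, and write $r_t=\hat p_t/p_t$ on $I_t$.

**Proposition 5.** *Suppose that (R.1) and (R.2) hold at time $t$, and that on $I_t$*

$$
|r_t-1|\le\varepsilon\le\tfrac12,\qquad |r_t^{(j)}|\le2M\quad(1\le j\le n). \tag{9}
$$

*Then the maximizers used in the filtering step are unique and interior to $I_t$, and $\hat\pi_t(V_t)\le2$. Moreover, for some $C_0\ge1$ depending only on $M$ and $\alpha$,*

$$
|\hat\pi_t(g)-\pi_t(g)|\le C_0\gamma^{-\beta}+C_0\gamma^{-1/2}\varepsilon\qquad\text{for all } g\in\mathcal G_t. \tag{10}
$$

**Proof.** (i) *The lemmas apply.* We have $\hat h_t=h_t-\gamma^{-1}\log r_t$, and (9) bounds the derivatives of $\log r_t$. Thus $\hat h_t''\ge1/(2M)$ and $|\hat h_t^{(j)}|\le2M$ on $I_t$ for $2\le j\le n$. The unique minimizer $\hat x$ of $\hat h_t$ on $I_t$ satisfies

$$
\frac{(\hat x-x_{t|t})^2}{2M}\le h_t(\hat x)-h_t(x_{t|t})\le\frac1\gamma\log\frac{r_t(\hat x)}{r_t(x_{t|t})}\le\frac{\log3}{\gamma}.
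$$

It is therefore at least $1/(2M)$ from the ends of $I_t$. After moving the origin to $\hat x$, Lemmas 3 and 4 apply to $\hat h_t$ and to each $g\in\mathcal G_t$, with $2M$ in place of $M$. In particular, $\hat\pi_t$ has mean $x_{t|t}+O(\gamma^{-1/2})$ and positive variance $O(\gamma^{-1})$, so $\hat\pi_t(V_t)\le2$.

(ii) *The error bound.* Let $\mu$ and $\hat\mu$ be the probability densities on $I_t$ proportional to $e^{-\gamma h_t}$ and $e^{-\gamma\hat h_t}$. Write

$$
\hat\pi_t(g)-\pi_t(g)=\{\hat\pi_t(g)-\hat\mu(g)\}+\{\hat\mu(g)-\mu(g)\}+\{\mu(g)-\pi_t(g)\}.
$$

The first term is $O(\gamma^{-\beta})$ by the lemmas. The third equals $\int_{I_t^c}\{\mu(g)-g\}\pi_t$, which is $O(\gamma^{-2})$ by (R.2) and the definition of $\mathcal G_t$.

Since $\hat\mu=r_t\mu/\mu(r_t)$, the second term is a normalized covariance:

$$
\hat\mu(g)-\mu(g)=\frac{\mu\big((r_t-1)\{g-\mu(g)\}\big)}{\mu(r_t)} .
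$$

By (9) and (6), its absolute value is at most

$$
2\varepsilon\,\mu\big(|g-\mu(g)|\big)\le4\varepsilon M\,\mu\big(|x-x_{t|t}|\big)=O(\gamma^{-1/2}\varepsilon).\qquad\square
$$

**Proof of Theorem 1.** Take $\gamma_0\ge4C_0^2$ large enough for Proposition 5, and set $\varepsilon=2C_0\gamma^{-\beta}$. For $\gamma\ge\gamma_0$ we have $\varepsilon\le1/2$, and the right side of (10) is at most $\varepsilon$.

We show by induction that (9) holds for all $t\le T$. It holds at $t=1$ because $r_1=1$. If it holds at time $t$, Proposition 5 gives

$$
|\hat\pi_t(g)-\pi_t(g)|\le\varepsilon\qquad\text{for all }g\in\mathcal G_t. \tag{11}
$$

For $t<T$ and $z\in I_{t+1}$, the two prediction formulas say that

$$
r_{t+1}(z)=\hat\pi_t(q_{t,z}),\qquad 1=\pi_t(q_{t,z}).
$$

By (R.4) and (11), $|r_{t+1}(z)-1|\le\varepsilon$. The domination in (R.4) also permits differentiation under the integral, giving $|r_{t+1}^{(j)}(z)|\le M\hat\pi_t(V_t)\le2M$. This completes the induction.

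Thus (11) holds for all $t\le T$. Taking $g=f(z|\cdot)$ proves the theorem, with $C=2C_0$. $\square$

**Proof of Theorem 2.** This is (11). $\square$

**Remark 1 (global maximizers).** In addition to the hypotheses of the theorems, suppose that $f\le M$, $p_1\le M$ and $p_t(x_{t|t})\ge1/M$. Suppose also that the likelihood has a separated peak, in the spirit of Kass, Tierney and Kadane (1990):

$$
(1+|x-x_{t|t}|)\,p(y_t|x)\le Me^{-\gamma/M}p(y_t|x_{t|t})\qquad\text{for }x\notin I_t.
$$

We have $\hat p_t\le M$, and (9) gives $\hat p_t(x_{t|t})\ge1/(2M)$. Also $(x+c)/(x_{t|t}+c)\le M(1+|x-x_{t|t}|)$. Off $I_t$, both $e^{l(x)-l(x_{t|t})}$ and $e^{k(x)-k(x_{t|t})}$ are therefore at most $2M^4e^{-\gamma/M}<1$. Hence $\hat x$ and $\bar x$ are the global maximizers. The factor $1+|x-x_{t|t}|$ is needed only for $k$.

## Appendix B. Counterexamples

These examples are not used in the proofs. They show that the two points made explicit in Section 3.1 cannot be dropped.

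**Condition (R.4).** Let $x_t$ be a random walk with $x_0=0$ and standard normal increments. For $\gamma\ge2$, let

$$
p(y|x)\propto e^{-\gamma(y-x)^2/2}\cosh(y-x).
$$

Then $\pi_t$ is a finite mixture of Gaussians with a common variance $s_t$, where $s_0=0$ and

$$
1/s_t=\gamma+1/(1+s_{t-1}).
$$

A component with mean $m$ at time $t-1$ produces two components with means $s_t\{m/(1+s_{t-1})+\gamma y_t\pm1\}$. By induction, the means at any one time lie in an interval of length $2$.

Consequently, $\log p_t$ is a quadratic with bounded curvature plus the cumulant generating function of a variable whose range has length at most $2$. Its derivatives of orders two to five are bounded by an absolute constant, and so are those of $\log\cosh$. On the whole line, uniformly in $t$ and in the data, we thus have $h_t''=1+O(\gamma^{-1})$ and $h_t^{(j)}=O(\gamma^{-1})$ for $3\le j\le5$. For large $\gamma$, conditions (R.1)–(R.3) with $n=5$ hold for all time with one $M$.

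For the first-order LGF, $l$ is concave. The variances $v_t$ of the filter satisfy $v_0=0$ and

$$
1/v_t=\gamma+1/(1+v_{t-1})-\operatorname{sech}^2(y_t-\hat x).
$$

By induction, $s_t<v_t\le1$ for $t\ge1$. Fix $\gamma$ and $y_{1:t}$, and let $y=y_{t+1}\to\infty$. The mean of $\hat\pi_{t+1}$ and the component means of $\pi_{t+1}$ are, respectively,

$$
\frac{\gamma y}{\gamma+1/(1+v_t)}+O(1)\qquad\text{and}\qquad\frac{\gamma y}{\gamma+1/(1+s_t)}+O(1).
$$

Their difference tends to infinity. At the center of $\hat p_{t+2}$ we have $\hat p_{t+2}\ge(4\pi)^{-1/2}>1/4$, while $p_{t+2}$ tends to zero there.

Now choose the observations successively, taking $y_{t+1}$ large enough for the parameter value $\gamma=t+1$. This gives one observation sequence, independent of $\gamma$. For every integer $\gamma\ge2$, the error in the posterior mean exceeds $1$ at some time, and $\sup_{t,z}|\hat p_t(z)-p_t(z)|>1/4$. Both time-uniform conclusions fail.

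**Choice of maximizer.** In the same model, keep the first observation and replace the second likelihood by $e^{-\gamma\sqrt{1+x^2}}/p_2(x)$. Then $h_2(x)=\sqrt{1+x^2}$, and (R.1)–(R.4) hold with $T=2$. Because $v_1>s_1$, the function $\log(\hat p_2/p_2)$ grows quadratically. Hence $l=-\gamma h_2+\log(\hat p_2/p_2)$ is unbounded above and has no global maximizer.

## References

Atar, R. (1998), "Exponential Stability for Nonlinear Filtering of Diffusion Processes in a Noncompact Domain," *Annals of Probability*, 26, 1552–1574.

Atar, R., and Zeitouni, O. (1997), "Exponential Stability for Nonlinear Filtering," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 33, 697–725.

Brown, E. N., Frank, L. M., Tang, D., Quirk, M. C., and Wilson, M. A. (1998), "A Statistical Paradigm for Neural Spike Train Decoding Applied to Position Prediction from Ensemble Firing Patterns of Rat Hippocampal Place Cells," *Journal of Neuroscience*, 18, 7411–7425.

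Del Moral, P., and Gerber, M. (2026), "A Perturbation Theory for Feynman–Kac Models and Their Particle Interpretations," arXiv:2610.21587.

Del Moral, P., and Guionnet, A. (2001), "On the Stability of Interacting Processes with Applications to Filtering and Genetic Algorithms," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 37, 155–194.

Kass, R. E., Tierney, L., and Kadane, J. B. (1990), "The Validity of Posterior Expansions Based on Laplace's Method," in *Bayesian and Likelihood Methods in Statistics and Econometrics*, eds. S. Geisser, J. S. Hodges, S. J. Press and A. Zellner, Amsterdam: North-Holland, pp. 473–488.

Katsevich, A. (2023), "The Laplace Approximation Accuracy in High Dimensions: A Refined Analysis and New Skew Correction," arXiv:2306.07262.

Koyama, S., Castellanos Pérez-Bolde, L., Shalizi, C. R., and Kass, R. E. (2010), "Approximate Methods for State-Space Models," *Journal of the American Statistical Association*, 105, 170–180; arXiv:1004.3476.

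Le Gland, F., and Oudjane, N. (2004), "Stability and Uniform Approximation of Nonlinear Filters Using the Hilbert Metric and Application to Particle Filters," *Annals of Applied Probability*, 14, 144–187.

Stein, C. (1986), *Approximate Computation of Expectations*, Hayward, CA: Institute of Mathematical Statistics.

Tierney, L., and Kadane, J. B. (1986), "Accurate Approximations for Posterior Moments and Marginal Densities," *Journal of the American Statistical Association*, 81, 82–86.

Tierney, L., Kass, R. E., and Kadane, J. B. (1989), "Fully Exponential Laplace Approximations to Expectations and Variances of Nonpositive Functions," *Journal of the American Statistical Association*, 84, 710–716.
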